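\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\head}[1]{\par\medskip\emph{\textbf{#1:}}}
\newcommand{\pf}{\par\emph{\textbf{Proof:}} }
\newcommand{\done}{\par\noindent$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\begin{document}

\title{Asymptotically Optimal Delivery to Large Audiences for Every Decentralized Caching Distribution:\\Statements and Complete Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\head{Definition 1} A server holds $N$ independent, uniformly distributed contents $W_1,\ldots,W_N$ of $F$ bits and broadcasts over an error-free link. A \emph{caching distribution} is a vector $Q\in[0,1]^N$ with $\sum_i q_i\le M$. Each user independently stores a uniformly chosen fraction $q_i$ of the bits of $W_i$, and the server knows which bits. (This $q_i$ is the $q_iM$ of \cite{WTL}.) In the \emph{request situation} $\vec s=(\alpha_1,\ldots,\alpha_N)$, each user requests one content, and content $i$ has an \emph{audience} of $\alpha_i$ users.

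The optimal traffic rate $R(\vec s,Q)$ is the infimum of all $R$ such that a broadcast $X$ of at most $RF$ bits lets every user decode, with error probability tending to zero as $F\to\infty$. Encoders and decoders are arbitrary and may be nonlinear. The limit in $F$ always comes first.

Until Definition 2, the requested contents are numbered $1,\ldots,n$ so that $q_1\le\cdots\le q_n$, and $G_k$ is the audience of content $k$. Put $V_{n+1}=0$ and
\begin{equation*}
\Phi=\sum_{k=1}^{n}\prod_{j=1}^{k}(1-q_j),\qquad V_k=1+(1-q_k)V_{k+1},\qquad w_k=V_k-V_{k+1}=1-q_kV_{k+1}.
\end{equation*}

\head{Theorem 1} Suppose that every requested content has an audience of at least $\alpha\ge1$ users. For every caching distribution $Q$,
\begin{equation}\label{main}
\max\left\{\left(1-2\alpha^{-1/4}\right)\Phi-\ln(1+\Phi),\ \frac{2}{e}\Phi-2\right\}\le R(\vec s,Q)\le\Phi .
\end{equation}
In particular, $R(\vec s,Q)/\Phi\to1$ as $\alpha\to\infty$ and $\Phi\to\infty$, uniformly in all other parameters.

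If content $k$ has length $f_kF$ instead, and the missing amounts $r_k=f_k(1-q_k)$ satisfy $r_1\le\cdots\le r_n$, then for fixed $n$, $Q$ and lengths the limit is exact:
\begin{equation}\label{exact}
\lim_{\alpha\to\infty}R(\vec s,Q)=\sum_{k=1}^{n}r_kw_k .
\end{equation}
\pf The upper bounds are Theorem 2 and the lower bounds are Theorem 3.
\done

\head{Remark 1} The placement is that of Maddah-Ali and Niesen \cite{MN}, with content-dependent fractions as in \cite{WTL,JTLC}. Wang, Tian and Liu \cite{WTL} compute the rate of one delivery for it, the zero-padded XOR. Threshold distributions, which share the cache equally among the most popular contents, are known to be order-optimal \cite{JTLC,ZLW}. The \emph{optimal} delivery was known for equal fractions \cite{YMA}. For unequal placements, the closest exact results concern two contents \cite{SQG} or two active users \cite{DD}. Their converse is the acyclic bound of \cite{WTP,YMA}, which here states that
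\begin{equation}\label{perm}
R(\vec s,Q)\ge\sum_{k=1}^{m}(1-q_{i_k})^{k}\qquad\text{for any distinct requested contents } i_1,\ldots,i_m .
\end{equation}
Deliveries that borrow bits across caching levels appear in \cite{RWM,OG}. The expression $\Phi$ occurs in \cite{WLTL} for a different problem, in which the fraction depends on the user and the sum runs over all users.

The following example separates Theorem 1 from \eqref{perm} and from the delivery of \cite{YMA}. Let $q\to0$, and let the requests cover $\lfloor(\ln2)/q\rfloor$ contents with fraction $q$ and $\lceil q^{-2}\rceil$ contents with fraction $1-(1-q)^2$. For $\alpha\to\infty$, Theorem 1 gives $R\sim0.75/q$. Since $z-z^2\le1/4$, the bound \eqref{perm} never exceeds $1/(2q)+(\ln2)/(4q)<0.674/q$. The delivery of \cite{YMA} costs $(1+o(1))/q$, whether it is run on the two classes separately or on all contents with the lower fraction.

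Lemmas 3--5 use Theorem 1 to optimize $Q$. For Zipf popularity with large caches, audiences and rates, the optimum is uniform for exponents $v\le1/2$, has a power-law part for $1/2<v<1$, and is a threshold for $v\ge1$. Every optimality claim in this paper concerns the placements of Definition 1, not centralized or coded ones. For bounded audiences the rate is determined only up to the asymptotic factor $e/2<1.36$.

\head{Lemma 1} Say that a finite list of sets of users has \emph{law} $(\theta_u)$ if a uniformly chosen entry contains each user $u$ independently with probability $\theta_u$. Let $0<q_1\le\cdots\le q_n<1$ be rational, and let $\FF$ be a sufficiently large finite field. There is an $L$ with the following property. Suppose that $G_k$ wants a message $U_k\in\FF^L$, and that the sets of users knowing its symbols have law
\begin{equation}\label{law}
\theta_u=\min\{q_k,q_l\}\quad(u\in G_l,\ l\ne k),\qquad \theta_u=0\quad(u\in G_k).
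\end{equation}
Then at most $LV_1$ linear combinations deliver all messages, whatever the audience sizes.
\pf ``Law $q$ on $G$'' means that $\theta_u=q$ on $G$ and $\theta_u=0$ elsewhere. Write $G_{\ge k}=G_k\cup\cdots\cup G_n$. We use downward induction on $k$, considering at stage $k$ only the users of $G_{\ge k}$. For some $L$ we construct a linear map from $(U_k,\ldots,U_n)$ to $\FF^\Omega$, and a set of \emph{readers} $S(\omega)$ for each position $\omega\in\Omega$, such that:
\begin{itemize}
\item[(a)] $|\Omega|=L/q_k$, and the reader sets have law $q_k$ on $G_{\ge k}$;
\item[(b)] each user decodes its message from the positions it reads and the symbols it knows;
\item[(c)] the rank of the map is at most $LV_k$.
\end{itemize}
A direct sum of copies has the same properties, so $L$ can be replaced by any multiple. Let $q=q_k$.

1) \emph{Thinning the readers.} For $k<n$, take the map of stage $k+1$ and write $q/q_{k+1}=c/d$ with integers $c\le d$. After taking enough copies, divide the positions with reader set $S$ into blocks of size $c$, the number of blocks being a multiple of $\binom dc^{|S|}$. Encode each block by a $[d,c]$ MDS code. Each user of $S$ reads $c$ of the $d$ coded symbols, and all combinations of these choices are used equally often.

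Every user still recovers all blocks that it read before, and the rank is unchanged. A new position keeps each old reader independently with probability $c/d$. We thus have a map $T$ with $|\Omega|=L/q$ positions, reader law $q$ on $G_{\ge k+1}$, property (b), and an image $\mathcal T$ of dimension at most $LV_{k+1}$. For $k=n$, take $T=0$ on $L/q$ positions with empty reader sets.

2) \emph{Adding message $k$.} Choose a list $(A(\lambda))_{\lambda\in\Lambda}$ with law $q$ on $G_k$, and an MDS code $\mathcal C\subset\FF^\Lambda$ of dimension $q|\Lambda|$. The new message length is $L'=L|\Lambda|$. By \eqref{law}, the symbols can be arranged as follows.

Each $U_j$ with $j>k$ is cut into $|\Lambda|$ parts of length $L$. Part $\lambda$ is known to all users of $A(\lambda)$ and has the law required by $T$ on $G_{\ge k+1}$. Applying $T$ to the parts indexed by $\lambda$ gives a row $T_\lambda\in\FF^\Omega$. The message $U_k$ is cut into $|\Omega|$ parts of length $q|\Lambda|$, where part $\omega$ is known to all users of $S(\omega)$. Encoding that part by $\mathcal C$ gives a column $c_\omega\in\FF^\Lambda$. Define
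\begin{equation*}
Y(\lambda,\omega)=T_\lambda(\omega)+c_\omega(\lambda),\qquad\text{with readers } A(\lambda)\cup S(\omega).
\end{equation*}

Property (a) holds with $L'$ in place of $L$. A user of $G_{\ge k+1}$ knows $c_\omega$ in every column it reads. It therefore obtains its positions of every $T_\lambda$ and decodes. A user of $G_k$ knows $T_\lambda$ in each of the $q|\Lambda|$ rows it reads. It therefore obtains $q|\Lambda|$ coordinates of every $c_\omega$, which determine $U_k$. This proves (b).

The array $Y$ lies in $\FF^\Lambda\otimes\mathcal T+\mathcal C\otimes\FF^\Omega$, and both summands contain $\mathcal C\otimes\mathcal T$. Hence its rank is at most
\begin{equation*}
|\Lambda|\dim\mathcal T+q|\Lambda||\Omega|-q|\Lambda|\dim\mathcal T\le L'\left(1+(1-q)V_{k+1}\right)=L'V_k ,
\end{equation*}
which is (c).

3) At stage $1$ the server sends the coordinates of $Y$ in a basis of the image, and every user rebuilds $Y$. Only finitely many MDS codes were used, with lengths independent of $\FF$. Reed--Solomon codes provide them when $\FF$ is large.
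\done

\head{Lemma 2} Let content $k$ have length $f_kF$, and let $r_k=f_k(1-q_k)$. For each $F$, fix the set $Z_u$ of bits stored by each user $u$, and a delivery of rate $R$, with error probability tending to zero. List the bits of the unrequested contents first, then those of $W_n,W_{n-1},\ldots,W_1$. For a bit $b$ put
\begin{equation*}
y_b=I(X;b\mid\text{all bits listed before }b).
\end{equation*}
Then $0\le y_b\le1$ and $\sum_by_b\le RF$, and every $u\in G_k$ satisfies
\begin{equation}\label{user}
\sum_{b\in W_k}y_b+\sum_{j<k}\ \sum_{b\in W_j\cap Z_u}y_b\ \ge\ r_kF-o(F).
\end{equation}
\pf Each $y_b$ is an information about a single bit, and the chain rule gives $\sum_by_b\le H(X)$. Let $B$ be the set of bits occurring in \eqref{user}, let $C$ be the set of bits listed before $W_k$, and let $B_0=W_k\setminus Z_u$. The cache $Z_u$ is contained in $C\cup(B\setminus B_0)$. By Fano's inequality,
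\begin{equation*}
I(X;B\mid C)\ge I(X;B_0\mid C,B\setminus B_0)\ge r_kF-o(F).
\end{equation*}
For a set $D$ of bits other than $b$, independence gives $I(X;b\mid D)=1-H(b\mid X,D)$, which is nondecreasing in $D$. Expanding along the list therefore gives
\begin{equation*}
I(X;B\mid C)=\sum_{b\in B}I(X;b\mid C,\text{ the bits of $B$ before }b)\le\sum_{b\in B}y_b .
\end{equation*}
This last step is the marginal-vector inequality for supermodular functions \cite{Sh}.
\done

\head{Theorem 2} For $B\subset\{1,\ldots,n\}$ let $V(B)=\sum_{k\in B}\prod_{j\in B,\,j<k}(1-q_j)$. For all lengths $f_kF$ and all audiences,
\begin{equation}\label{ub}
R(\vec s,Q)\le\int_0^\infty V\left(\{k:r_k>z\}\right)dz .
\end{equation}
The right side equals $\Phi$ when all $f_k=1$, and equals $\sum_kr_kw_k$ when $r_1\le\cdots\le r_n$.
\pf Let $K=\sum_k|G_k|$. By the law of large numbers, with probability tending to one, the number of bits of $W_k$ stored by exactly the users of $S$ is
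\begin{equation}\label{lln}
f_kF\,q_k^{|S|}(1-q_k)^{K-|S|}+o(F)\qquad\text{for all }k\text{ and }S.
\end{equation}
A content with $q_k=1$ needs nothing. A content with $q_k=0$ is sent uncoded, at the cost $r_k$ that it contributes to the integral. The other fractions can be lowered slightly to rationals, in the same order, by letting users disregard stored bits at random. The integral is continuous in the fractions, so we may assume that they are rational and lie in $(0,1)$. Bits with the same holders are grouped into symbols of a large field of characteristic two. All remainders below have size $o(F)$ and are sent uncoded.

1) As in \cite{SQG}, first compress each content for its own audience. For a set $S$ of users outside $G_k$, take the symbols of $W_k$ whose holders outside $G_k$ are exactly $S$. By \eqref{lln}, they can be divided into blocks of a fixed length $d$ whose holder sets inside $G_k$ have law $q_k$. Replace each block by its syndrome for a $[d,q_kd]$ MDS code.

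A user of $G_k$ holds $q_kd$ symbols of the block, so the syndrome gives it the rest. Every user of $S$ can compute the syndrome. It thus suffices to deliver to $G_k$ a message of $r_kF+o(F)$ bits that is known outside $G_k$ with law $q_k$. Users of $G_l$ with $l<k$ disregard part of this knowledge, which produces the law \eqref{law}.

2) Let $0=z_0<z_1<\cdots$ be the distinct values among $0,r_1,\ldots,r_n$. Layer $i$ takes $(z_i-z_{i-1})F+o(F)$ bits, with the same law, from each message with $r_k\ge z_i$. Repeated use of Lemma 1 on each layer gives \eqref{ub}.

3) If all $f_k=1$, then $r_k=1-q_k$ is nonincreasing. The sets in \eqref{ub} are initial segments, and the integral is $\sum_kr_k\prod_{j<k}(1-q_j)=\Phi$. If $r_k$ is nondecreasing, the sets are final segments. With $r_0=0$, the integral is then $\sum_k(r_k-r_{k-1})V_k=\sum_kr_kw_k$.
\done

\head{Theorem 3} If every requested content has an audience of at least $\alpha\ge1$ users, then for all lengths
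\begin{equation}\label{lb}
R(\vec s,Q)\ge\sum_{k=1}^nr_kw_k-\frac{1}{\sqrt\alpha}\sum_{j=1}^{n-1}f_j .
\end{equation}
When all $f_k=1$, both lower bounds in \eqref{main} hold.
\pf 1) Since the fractions are nondecreasing, $q_kV_k\le q_k\sum_{i=0}^{n-k}(1-q_k)^i\le1$. It follows that $q_kV_{k+1}\le1$ and $0\le w_k\le1$.

Let $R$ be achievable. There is a sequence of realizations of the caches that satisfies \eqref{lln} and has vanishing conditional error probability. Apply Lemma 2 to it. Average \eqref{user} over $u\in G_k$, multiply by $w_k$, and sum over $k$. If $z_k(b)$ is the fraction of $G_k$ that stores $b$, the result is
\begin{equation*}
F\sum_kr_kw_k-o(F)\le\sum_{j=1}^n\sum_{b\in W_j}y_b\ell_b,\qquad\text{where }\ \ell_b=w_j+\sum_{k>j}w_kz_k(b)\ \text{ for }b\in W_j .
\end{equation*}
Choose $b$ uniformly in $W_j$. By \eqref{lln}, in the limit the users store $b$ independently with probability $q_j$. So $\ell_b$ has limiting mean $w_j+q_jV_{j+1}=1$ and limiting variance
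\begin{equation*}
q_j(1-q_j)\sum_{k>j}\frac{w_k^2}{|G_k|}\le\frac{q_jV_{j+1}}{\alpha}\le\frac1\alpha .
\end{equation*}
For $j=n$ we have $\ell_b=1$. Now use $y_b\ell_b\le y_b+|\ell_b-1|$, the bound $\sum_by_b\le RF$, and the Cauchy--Schwarz inequality. This proves \eqref{lb}.

2) From now on all $f_k=1$. We have $w_n=V_n=1$. For $k<n$,
\begin{equation*}
q_kw_k\le\frac{V_k-V_{k+1}}{V_k}\le\ln\frac{V_k}{V_{k+1}} .
\end{equation*}
Also $\Phi=V_1-1+\prod_{j\le n}(1-q_j)$, so $V_1-1\le\Phi\le V_1-q_n$. Therefore
\begin{equation}\label{log}
\sum_k(1-q_k)w_k\ge V_1-q_n-\ln V_1\ge\Phi-\ln(1+\Phi).
\end{equation}
To remove the dependence of the error in \eqref{lb} on $n$, assume $\Phi>0$ and serve only the first $m=\min\{n,\lceil\Phi\alpha^{1/4}\rceil\}$ audiences. Let $\Phi_m$ be the sum of the first $m$ terms of $\Phi$. By \eqref{lb} and \eqref{log} for this smaller situation,
\begin{equation*}
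R(\vec s,Q)\ge\Phi_m-\ln(1+\Phi_m)-\frac{m-1}{\sqrt\alpha}\ge\Phi_m-\ln(1+\Phi)-\alpha^{-1/4}\Phi .
\end{equation*}
The terms of $\Phi$ are nonincreasing, so the $m$th is at most $\Phi/m$. If $m<n$, the inequalities $q_{m+j}\ge q_j$ give
\begin{equation*}
\Phi-\Phi_m\le\Phi\prod_{j\le m}(1-q_j)\le\frac{\Phi^2}{m}\le\alpha^{-1/4}\Phi .
\end{equation*}
This proves the first lower bound in \eqref{main}.

3) For the second bound, drop the contents with $q_k=1$, which do not affect $\Phi$. Let $\Theta$ be the piecewise linear function with $\Theta(0)=0$ and slope $-\ln(1-q_k)$ on $(k-1,k)$. It is convex and nondecreasing, and $\Phi\le\int_0^ne^{-\Theta}$.

For $0<\tau\le n$, let $\bar\Theta$ be the mean of $\Theta$ on $[0,\tau]$, and let $m=\lfloor\tau\rfloor$. The function $\Theta'(x)(\tau-x)$ also has mean $\bar\Theta$. Jensen's inequality, followed by \eqref{perm} for the order $m-1,\ldots,1$, gives
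\begin{equation}\label{jensen}
\tau e^{-\bar\Theta}\le\int_0^\tau e^{-\Theta'(x)(\tau-x)}dx\le2+\sum_{k<m}(1-q_k)^{m-k}\le R(\vec s,Q)+2 .
\end{equation}
The function $h(x)=\Theta(\tau)-\Theta(x)$ is concave and nonnegative on $[0,\tau]$. Its mean $\eta=\Theta(\tau)-\bar\Theta$ is continuous in $\tau$ and tends to $0$ with $\tau$. Choose $\tau$ with $\eta=1$ if possible. Otherwise choose $\tau=n$, so that $\eta<1$.

Favard's inequality \cite{Fa} states that a nonnegative concave $h$ with mean $\eta$ satisfies $\frac1\tau\int_0^\tau\varphi(h)\le\int_0^1\varphi(2\eta x)dx$ for every convex $\varphi$. Taking $\varphi=\exp$, and reading $\sinh\eta/\eta$ as $1$ at $\eta=0$,
\begin{equation*}
\int_0^\tau e^{-\Theta}\le\tau e^{-\bar\Theta}\,\frac{\sinh\eta}{\eta}\le\tau e^{-\bar\Theta}\sinh1 .
\end{equation*}
If $\tau<n$, then $\eta=1$, and $h(x)\le\Theta'(\tau+)(\tau-x)$ implies $\Theta'(\tau+)\ge2/\tau$. Hence $\int_\tau^ne^{-\Theta}\le\tau e^{-\bar\Theta}/(2e)$. Since $\sinh1+1/(2e)=e/2$, \eqref{jensen} gives $\Phi\le\frac e2(R(\vec s,Q)+2)$.
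\done

\head{Corollary 1} Let $K$ users request independently from a popularity distribution $(p_i)$ with $K\min_ip_i\to\infty$. For a Zipf exponent $v>1$ this is the regime $K=\omega(N^v)$ of \cite{WTL}. Let $\Phi_{\rm all}$ be the value of $\Phi$ on the whole library. For any caching distributions with $\Phi_{\rm all}\to\infty$, we have $\E R(\vec s,Q)\sim\Phi_{\rm all}$.
\pf Adding a content cannot raise the $k$th smallest fraction, so $R\le\Phi\le\Phi_{\rm all}$. For the converse, serve only the contents with at least $\alpha=\frac12K\min_ip_i$ requests. By Chebyshev's inequality, each content is kept with probability $1-o(1)$, uniformly. Its term in $\Phi$ can only grow when other contents are deleted. The kept contents therefore have $\E\Phi\ge(1-o(1))\Phi_{\rm all}$, and \eqref{main} applies to them.
\done

\head{Definition 2} Number the library by decreasing popularity. Contents are requested independently of each other, with probabilities $\pi_1\ge\cdots\ge\pi_N>0$, and a requested content has an audience of at least $\alpha$ users. Let $R^*=\inf_Q\E R(\vec s,Q)$. Put $d_m=\sum_{i>m}\pi_i$ and $q_{N+1}=0$. For $q_1\ge\cdots\ge q_N$ define
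\begin{equation*}
\Theta_Q(x)=\sum_{m=1}^N(q_m-q_{m+1})(x-d_m)^+,\qquad J(Q)=\int_0^{d_0}e^{-\Theta_Q(x)}dx .
\end{equation*}
Let $J^*$ be the minimum of the convex function $J$ over all nonincreasing caching distributions.

In the \emph{Zipf model}, $p_i=i^{-v}/\sum_{j\le N}j^{-v}$ with $v$ fixed. A Poisson number of requests, with mean $K$, is drawn independently from $(p_i)$, and each request is shared by $\alpha$ users. Thus $\pi_i=1-e^{-Kp_i}$. The case $\alpha=1$ is the usual model of independent requests with a Poisson number of users.

\head{Lemma 3} Every nonincreasing $Q$ satisfies $\E R(\vec s,Q)\le J(Q)$. If $J^*\to\infty$, then $R^*\ge(2/e-o(1))J^*$, and if also $\alpha\to\infty$, then $R^*\sim J^*$. Moreover, for measurable $g:[0,d_0]\to[0,1]$,
\begin{equation}\label{cert}
\int_0^{d_0}(x-d_l)^+g(x)\,dx\le\mu l\quad(1\le l\le N)\qquad\Longrightarrow\qquad J^*\ge\int_0^{d_0}g(1-\ln g)-\mu M .
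\end{equation}
\pf 1) Suppose that $i<j$ and $q_i<q_j$. Exchanging these fractions changes $\Phi$ only when exactly one of the two contents is requested. That content is at least as likely to be $i$ as $j$, and $\Phi$ is nonincreasing in each fraction. So the exchange does not increase $\E\Phi$, and a nonincreasing $Q$ minimizes $\E\Phi$.

2) For such a $Q$, put $x_i=\pi_iq_i$, $P_i=\prod_{j>i}(1-x_j)$ and $E_i=\prod_{j>i}e^{-x_j}$. Then
\begin{equation*}
\E\Phi=\sum_i\pi_i(1-q_i)P_i,\qquad J(Q)=\sum_i\pi_iE_i\int_0^1e^{-x_iz}dz .
\end{equation*}
The last integral lies between $1-q_i$ and $1$, so $\E\Phi\le J(Q)\le\sum_i\pi_iE_i$. Replacing one factor at a time,
\begin{equation*}
\sum_i\pi_i(E_i-P_i)=\sum_l\left(e^{-x_l}-1+x_l\right)P_l\sum_{i<l}\pi_i\prod_{i<j<l}e^{-x_j}.
\end{equation*}
Here $e^{-x_l}-1+x_l\le x_lq_l/2$, and $q_l\pi_i\le x_i\le2(1-e^{-x_i})$ for $i<l$. After these substitutions the inner sum telescopes, and the right side is at most $\sum_lx_lP_l\le1$. Since $\E\Phi=\sum_i\pi_iP_i-\sum_ix_iP_i$, we obtain
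\begin{equation}\label{J}
J(Q)-2\le\E\Phi\le J(Q).
\end{equation}
Thus $\E\Phi\ge J^*-2$ for every $Q$. The claims about $\E R$ and $R^*$ follow from \eqref{main} and $\E\ln(1+\Phi)\le\ln(1+\E\Phi)$.

3) Convexity of the exponential gives
\begin{equation}\label{tan}
e^{-\Theta}\ge g(1-\ln g-\Theta),
\end{equation}
with equality only if $g=e^{-\Theta}$; here $0\ln0=0$. Integrate this with $\Theta=\Theta_Q$, and use $\sum_ll(q_l-q_{l+1})\le M$, to get \eqref{cert}.
\done

\head{Lemma 4} In the Zipf model with $v\ge1$, let $m$ be the number of contents with $Kp_i\ge1/M$. If $M\to\infty$ and $m/M\to\infty$, then the threshold distribution $q_i=M/m$ for $i\le m$, $q_i=0$ for $i>m$, satisfies
\begin{equation*}
J(Q)\sim J^*\sim\frac mM+K\sum_{i>m}p_i .
\end{equation*}
Hence for $\alpha\to\infty$ this distribution, whose threshold is that of \cite{ZLW}, is asymptotically optimal.
\pf Put $\rho=m/M$. Direct integration gives $J(Q)\le d_m+\rho$. Also $d_m=(1-o(1))K\sum_{i>m}p_i$, because $Kp_i<1/M$ for $i>m$. For the converse, fix $A>0$. Let $g=1$ on $[0,d_m]$, let $g(x)=e^{-(x-d_m)/\rho}$ on $[d_m,d_m+A\rho]$, and let $g=0$ afterwards. Write $I_l=\int(x-d_l)^+g(x)dx$.

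Consider the first case: $l\le m$. Let $l_0=\lfloor e^{-A-1}m\rfloor$. For $l_0<i\le m$ we have $Kp_i\ge\rho/i$, and $\rho/i\to0$ uniformly. Therefore
\begin{equation*}
d_l-d_m\ge\rho\left(\ln(m/l)-o(1)\right)\qquad(l_0\le l\le m).
\end{equation*}
In particular, $g$ is eventually supported in $[0,d_{l_0}]$, and $I_l=0$ for $l\le l_0$. For $l_0<l\le m$,
\begin{equation*}
I_l\le\rho^2e^{-(d_l-d_m)/\rho}\le(1+o(1))\rho^2l/m .
\end{equation*}

Consider the second case: $l>m$. For $i>m$ we have $Kp_i<(m+1)/(Mi)$. So $z=(d_m-d_l)/\rho$ is at most $(1+1/m)\ln(l/m)$, and
\begin{equation*}
I_l\le\rho^2\left(1+z+z^2/2\right)\le(1+1/m)^2\rho^2l/m .
\end{equation*}

Thus \eqref{cert} applies with $\mu M=(1+o(1))\rho$, and
\begin{equation*}
J^*\ge d_m+\rho\left(\int_0^A(1+z)e^{-z}dz-1-o(1)\right).
\end{equation*}
The integral tends to $2$ as $A\to\infty$.
\done

\head{Lemma 5} In the Zipf model with $0\le v<1$, fix $t>0$, and let $K\to\infty$, $N/K\to\infty$ and $M=tN/K$. Put $\beta=1/(1-v)$, and define $\kappa$ on $(0,1]$ as follows.

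If $v\le1/2$, let $\kappa=t$. If $v>1/2$, put $a=\beta-2$ and $t_0=a(a+2)/(a+1)$, and let $\kappa(u)=a/u$ for $u\le u_0$ and $\kappa(u)=\theta$ for $u>u_0$, where
\begin{equation}\label{mem}
t_0u_0^{a+1}+\theta\left(1-u_0^\beta\right)=t .
\end{equation}
Here $\theta=0$ if $t\le t_0$. If $t>t_0$, the pair $(u_0,\theta)$, with $0<u_0<1$, solves \eqref{mem} together with
\begin{equation}\label{bal}
\int_{u_0}^1(1-u)\left[e^{\theta(u-u_0)}-(u/u_0)^a\right]du=0 .
\end{equation}
Let $\gamma(u)=\exp(-\int_u^1\kappa)$. Then $q_i=\min\{1,\kappa((i/N)^{1-v})/K\}$ is a caching distribution, and
\begin{equation*}
J(Q)\sim J^*\sim K\int_0^1\gamma,\qquad
\int_0^1\gamma=\begin{cases}(1-e^{-t})/t,&v\le1/2,\\[1mm]
1-\frac{2v-1}{v}\left(t/t_0\right)^{(1-v)/v},&v>1/2,\ t\le t_0 .\end{cases}
\end{equation*}
Hence $Q$ is asymptotically optimal for $\alpha\to\infty$. If $v>1/2$, then for any audiences, including $\alpha=1$, every threshold distribution with optimal delivery is asymptotically worse than $Q$ by a factor bounded away from $1$.
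\pf 1) \emph{A sufficient condition.} We have $\sum_{i\le m}p_i\le(1+o(1))(m/N)^{1-v}$ uniformly in $m$, with asymptotic equality for $m\ge\epsilon N$. Also $Kp_i\to0$ for $i\ge\epsilon N$. Hence $d_0\sim K$, and $u_m=1-d_m/d_0$ obeys the same estimates as $\sum_{i\le m}p_i$.

Suppose that $\kappa\ge0$ is nonincreasing and $\int_0^1\kappa(u)\,d(u^\beta)=t$. Then $\sum_iq_i\le tN/K=M$. For each $u>0$, convergence of Riemann sums gives $\Theta_Q(d_0(1-u))\to\int_u^1\kappa$. So $J(Q)/K\to\int_0^1\gamma$.

Write $\kappa(u)=\nu([u,1])$ for a measure $\nu$ on $(0,1]$, so that $\int x^\beta d\nu(x)=t$. Suppose also that, for some $c$,
\begin{equation}\label{Gam}
\Gamma(x):=\int_0^x(x-u)\gamma(u)\,du\le cx^\beta\quad(0\le x\le1),\qquad\text{with equality on the support of }\nu .
\end{equation}
For $g(x)=\gamma(1-x/d_0)$, the integral on the left of \eqref{cert} is $d_0^2\Gamma(u_l)\le(1+o(1))cK^2l/N$. Furthermore $-\int_0^1\gamma\ln\gamma=\int\Gamma\,d\nu=ct$. Hence
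\begin{equation}\label{tight}
\liminf\frac{J^*}{K}\ge\int_0^1\gamma(1-\ln\gamma)-ct=\int_0^1\gamma .
\end{equation}
It remains to verify the assumptions on $\kappa$.

2) Consider the first case: $v\le1/2$. Here $\nu$ is supported at $1$ and $\beta\le2$. Since $\gamma$ is increasing,
\begin{equation*}
\Gamma(x)=x^2\int_0^1(1-z)\gamma(xz)\,dz\le\Gamma(1)x^\beta .
\end{equation*}
This is \eqref{Gam} with $c=\Gamma(1)$, and $\int_0^1\gamma=(1-e^{-t})/t$.

3) Consider the second case: $v>1/2$. Equation \eqref{mem} says that $\int\kappa\,d(u^\beta)=t$. Put $\lambda=\gamma(u_0)u_0^{-a}$, $c=\lambda/((a+1)(a+2))$ and $\Delta(x)=\Gamma(x)-cx^\beta$. Then $\Delta''(x)=\gamma(x)-\lambda x^a$, and $\Delta=\Delta'=0$ on $[0,u_0]$.

If $t\le t_0$, then $\gamma(u)=\min\{1,(u/u_0)^a\}$, so $\Delta\le0$. The measure $\nu$ is supported in $(0,u_0]$, and \eqref{Gam} holds. Also $\int_0^1\gamma=1-au_0/(a+1)$, which is the stated value.

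Now let $t>t_0$. For fixed $u_0\in(0,1)$, the left side of \eqref{bal} is strictly increasing in $\theta$, negative at $0$, and positive at $a/u_0$. Its root $\theta(u_0)\in(0,a/u_0)$ is continuous in $u_0$ and tends to infinity as $u_0\to0$. The left side of \eqref{mem} therefore tends to $t_0$ as $u_0\to1$ and to infinity as $u_0\to0$. So a solution exists, and its $\kappa$ is nonincreasing.

On $(u_0,1]$, $\Delta''(x)$ has the sign of $\theta(x-u_0)-a\ln(x/u_0)$. This convex function starts at $0$ with negative slope, so $\Delta$ is first concave and then convex. By \eqref{bal}, $\Delta(1)=0$, and hence $\Delta\le0$. The measure $\nu$ is supported in $(0,u_0]\cup\{1\}$, so \eqref{Gam} holds.

4) For a threshold distribution $Q'$ on $m$ contents, \eqref{perm} with the uncached contents last gives $R(\vec s,Q')=\Phi$ for all audiences. So $\E R(\vec s,Q')\ge J(Q')-2$ by \eqref{J}. Along a subsequence with $(m/N)^{1-v}\to z$, the ratio $J(Q')/K$ tends to
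\begin{equation*}
\psi(z)=\int_0^1\exp\left(-tz^{-\beta}(z-u)^+\right)du,\qquad\psi(0)=1 .
\end{equation*}
For $z>0$ the integrand is bounded away from zero, whereas $\gamma(0+)=0$ when $v>1/2$. So \eqref{tan} with $g=\gamma$ is strict on an interval. By \eqref{Gam} and the identity in \eqref{tight},
\begin{equation*}
\psi(z)>\int_0^1\gamma(1-\ln\gamma)-tz^{-\beta}\Gamma(z)\ge\int_0^1\gamma .
\end{equation*}
Also $\psi(0)>\int_0^1\gamma$. Since $\psi$ is continuous on $[0,1]$, its minimum exceeds $\int_0^1\gamma$. Together with $\E R(\vec s,Q)\le J(Q)$, this proves the last claim.
\done

\end{document}
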